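# Query Answering over Arbitrary Classes of Linear Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Query answering under base-covered guarded-negation constraints is decidable when a distinguished relation must be *some* linear order. We ask what happens if we prescribe *which* linear order, and show that for one distinguished order this never affects decidability. Fix any class of linear orders with finitely many unary predicates, and require the whole domain to be ordered like a member of the class. Then answering base-covered unions of conjunctive queries under base-covered guarded-negation constraints is in 2EXPTIME, and in coNP in data complexity. The class needs no closure, cardinality or computability property, but the algorithm depends on it non-effectively. Both bounds are tight unless the orders in the class have bounded finite size. For classes closed under suborders, we also determine exactly when two classes give the same entailments.

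## 1 Introduction

In *query answering* we are given facts F₀, constraints Σ and a Boolean query Q. We ask whether Q holds in every structure that contains F₀ and satisfies Σ. Amarilli, Benedikt, Bourhis and Vanden Boom (2018) showed that this remains decidable for guarded-negation constraints when distinguished relations must be linear orders. Their condition is that constraints and queries be *base-covered*: roughly, two elements may be tested for order only if they occur together in an ordinary fact.

Their semantics ranges over all linear orders, and their countermodels are ordered by an arbitrary linear extension. Ordered data usually comes from a particular order, and the choice matters. Consider the constraint

Pending(x,d) → Done(x) ∨ ∃y (Pending(y,d) ∧ x<y ∧ y<d).

Together with Pending(a,b), it entails ∃x Done(x) over ℤ, but not over ℚ. It also matters whether every point of the order must be used. The sentence ∀x∃y y<x holds on a subset of the nonnegative rationals, but not on all of them.

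So for which orders, or classes of orders, is query answering decidable? For a single distinguished order, the answer is all of them.

### 1.1 State of the Art

Amarilli et al. (2018) prove 2EXPTIME and coNP bounds for any number of unrestricted linear orders. For the class of all well-orders and the class of all finite orders, decidability can also be derived from guarded negation fixpoint logic, which expresses well-foundedness (Bárány, ten Cate & Segoufin, 2015; Bárány & Bojańczyk, 2012).

Particular orders have mostly been studied as *concrete domains*.

- On words, Segoufin and Toruńczyk (2011) decide emptiness of register automata over linear orders with unary predicates, under computability assumptions.
- On trees there are results for the integers (Carapelle, Kartzow & Lohrey, 2016; Labai, Ortiz & Šimkus, 2020; Demri & Quaas, 2023), for a complete dense order (Toruńczyk & Zeume, 2022), and for domains with completion or amalgamation properties (Demri & Gu, 2026).

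Several of these works allow constants from the domain in the input, which we do not. In all of them, values annotate nodes, may be repeated, and need not exhaust the domain. Here the order is on the elements themselves, so each of its points is used exactly once. In particular, unravelling a model can destroy its order type.

### 1.2 Contributions

- **Every class is decidable** (Theorem 3.1). For one distinguished order and any fixed class of finitely coloured linear orders, base-covered query answering is in 2EXPTIME, and in coNP in data complexity. The class may consist of the integers with the primes marked, or of the reals, or of any undecidable language of finite words. The bounds are tight unless the orders have bounded finite size (Proposition 5.1).
- **What the choice of order changes** (Theorem 5.2). Two classes closed under suborders give the same entailments iff they contain the same *regular* chains. For instance, the suborders of an ordinal α give the same entailments as all well-orders iff α ≥ ω^ω.

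The first result is in the spirit of the theorem of Haines (1969) that the subword closure of any language is regular. It rests on Laver's well-quasi-ordering theorem.

The proof has three parts. An ultrafilter argument replaces an arbitrary class by finitely many classes closed under suborders. Each of these is given a finite description. Tree automata then test an approximation of the description that is exact on regular trees. This last strategy comes from the work on the integers (Demri & D'Souza, 2007; Labai et al., 2020; Demri & Quaas, 2023).

### 1.3 Organization

Section 2 gives definitions. Section 3 reduces arbitrary classes to hereditary ones, which Section 4 decides. Section 5 proves lower bounds and compares classes, and Section 6 shows the limits of the result.

## 2 Preliminaries

### 2.1 Chains

Fix a finite nonempty set C of *colours*. A *chain* is a linear order, possibly empty, in which each point has exactly one colour. Finitely many unary predicates can be coded by colours.

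We write A ↪ B if A embeds in B, preserving order and colours; otherwise B *omits* A. We write A+B for concatenation, and A·I for the sum of copies of A indexed by the linear order I. A *hereditary class* is a nonempty class of countable chains that is closed downwards under ↪. It is *directed* if any two members embed in a third.

**Theorem 2.1** (Laver, 1971). *For every finite C, the countable chains are well-quasi-ordered by ↪. That is, every infinite sequence A₀, A₁, … has i<j with Aᵢ ↪ Aⱼ.*

Hence there is no infinite strictly decreasing sequence of hereditary classes, and each is defined by omitting finitely many chains.

We use three more standard facts (see Goubault-Larrecq et al., 2020). Finite products of well-quasi-orders are well-quasi-orders. So are the finite subsets of a well-quasi-order under *domination*, where each member of the first set must lie below a member of the second. A downward-closed subset of a well-quasi-order is a finite union of *ideals*, that is, of directed downward-closed sets.

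### 2.2 Problems Considered

A signature has one distinguished binary relation <. All other relations are *base* relations, and these include a unary relation P_c for each colour c. A *base-guard* for some variables is a base atom or an equality that contains all of them.

Following Amarilli et al., formulas of BaseCovGNF are built from atoms using ∧, ∨, ∃ and negations α∧¬ψ, where α is a base-guard for the free variables of ψ. In addition, each <-atom under an odd number of negations must be conjoined with a base-guard for its variables. Without <, this is the guarded negation fragment GNF. A union of conjunctive queries (UCQ) is *base-covered* if each <-atom has a base-guard in its disjunct.

Let 𝒞 be any class of chains. A nonempty structure is *over* 𝒞 if < and the P_c make its domain a chain isomorphic to a member of 𝒞.

The input to **QA_𝒞** is a finite set of facts F₀, a finite set Σ of BaseCovGNF sentences, and a Boolean base-covered UCQ Q. The question is whether every structure over 𝒞 that contains F₀ and satisfies Σ also satisfies Q. The class 𝒞 is fixed. For *data complexity*, Σ and Q are fixed too.

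To say that values are drawn from a chain D but need not exhaust it, take for 𝒞 the class of subchains of D.

### 2.3 Normal Form

A sentence is in *normal form* if it is a conjunction of:

- one positive existential sentence;
- *rules* ∀x̄ (α → θ), where α is a base-guard for x̄ and θ is positive existential;
- *denials* ¬∃x̄ θ, where θ is positive existential and does not mention <.

**Lemma 2.2.** *From Σ and Q we can compute in polynomial time a sentence Φ in normal form with the following property. On linearly ordered structures, the models of Σ∧¬Q are exactly the reducts of models of Φ.*

*Proof.* Replace each negatively occurring β ∧ x<y, where β is the base-guard, by β ∧ ¬(y<x ∨ x=y). Now < occurs only positively. This is our only use of coveredness.

For each occurrence of a subformula α∧¬ψ, take a fresh base relation N on the variables of α. Let χ° be χ with its outermost such occurrences replaced by α∧N. For a positive occurrence, add the denial ¬∃x̄ (N∧ψ°); its atoms come from negative positions, so none is a <-atom. For a negative occurrence, add the rule α → N∨ψ°. Finally, add (Σ∧¬Q)° ∧ ∃x x=x.

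By induction, in a model of Φ the formula χ° implies χ at positive positions, and χ implies χ° at negative ones. For the converse, interpret each N as α∧¬ψ. ∎

From now on, a *countermodel* is a model of Φ that contains F₀, up to renaming elements.

### 2.4 Automata-Related Tools

A *code* with n names is an infinite binary tree whose nodes v are labelled by structures B_v, called *bags*, on subsets of {1,…,n}. Adjacent bags must induce the same structure on their common names.

Gluing adjacent bags along these names gives the *structure of the code*. Each element has a name and occurs in a connected set of bags. We write T_v for the subtree at v and U_v for the set of elements that occur in it. A code is *regular* if it has finitely many distinct subtrees.

We use the following results, where 2APT stands for two-way alternating parity tree automaton.

- **(A1)** Given a GNF sentence and n, one can build in doubly exponential time a 2APT that accepts a code iff its structure satisfies the sentence. It has exponentially many states and priorities (Amarilli et al., 2018, Proposition 2.4 and Lemma 3.9).
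- **(A2)** Emptiness of a 2APT is decidable in time polynomial in its size and exponential in its numbers of states and priorities (Vardi, 1998). A nonempty 2APT accepts a regular tree (Rabin, 1972).
- **(A3)** Every satisfiable GNF sentence has a finite model (Bárány et al., 2015).

When < is read as an ordinary relation, Φ is a GNF sentence.

## 3 Decidability Results for Arbitrary Classes

**Theorem 3.1.** *For every class 𝒞 of chains, QA_𝒞 is in 2EXPTIME, and in coNP in data complexity.*

In this section we reduce the theorem to the case of hereditary classes, which is Theorem 4.1. The difficulty is to turn a countermodel on part of a chain into one on a whole member of 𝒞. We show that this is possible once the part contains a bounded number of well-chosen points.

### 3.1 Covers

Given a map f: L → M between chains, a *section* is an embedding e: M → L with f∘e the identity. We say that M *covers* L if, for some f, sections exist and every point of L lies in the image of one. We call f(x) the *role* of x. If M covers L and M′ covers L′, then M+M′ covers L+L′.

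**Lemma 3.2.** *If M carries a countermodel and covers L, then L carries a countermodel.*

*Proof.* Put on L the images of all base facts under all sections. Each section is then a homomorphism. Every base fact and every element comes from one section, so the rules hold. The positive existential sentence holds, and F₀ is present. The map f is a homomorphism for the base relations, so the denials hold. ∎

**Lemma 3.3.** *Let M be a nonempty countable chain that embeds above every point of a nonempty chain J. Then J contains pairwise disjoint copies of M such that every point of J is below one of them.*

*Proof.* Note that J has no last point. If every copy of M in J is bounded above, choose copies by transfinite recursion, each above all earlier ones, until they are cofinal.

Otherwise some copy is cofinal. Then J has a cofinal sequence y₀<y₁<⋯, and M has no last point. Write M = M₀+M₁+⋯ with each Mᵢ bounded in M. Each Mᵢ has a bounded copy above every point of J.

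Enumerate the pairs (k,i) in type ω, with (k,i) before (k,i+1). At stage (k,i), place a bounded copy of Mᵢ above y_k and above everything placed so far. The pieces with first index k form a copy of M above y_k. ∎

### 3.2 Good Markings

Fix an ultrafilter on ℕ, to which "almost all" refers. A *family* L = (Lₙ) is a sequence of chains, defined for almost all n. Its *age* is the hereditary class of countable chains that embed in almost all Lₙ. Sums of families are taken termwise.

**Lemma 3.4.** *Let L be a family.*

1. *For almost all n, every countable subchain of Lₙ is in the age of L.*
2. *The age of L is directed.*
3. *If L = L¹+⋯+Lʲ, then every M in the age of L is a sum M¹+⋯+Mʲ with each Mⁱ in the age of Lⁱ.*

*Proof.* The age is defined by omitting finitely many chains, and each of them is omitted by almost all Lₙ. This gives (1).

For (2), take the union of copies of the two chains in one Lₙ that satisfies (1). For (3), embed M in one Lₙ for which all the Lⁱₙ satisfy (1). ∎

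A *marking* of L is a number m together with a choice of m points in each Lₙ. We record the marks in the colours, so Lemma 3.4 also applies to marked families.

A marking is *good* if every chain that is in the age of the marked family and carries all m marks covers almost all Lₙ. Marks are ignored in the definition of covering.

**Lemma 3.5** (Marking Lemma). *Every family has a good marking.*

*Proof.* Families of empty chains have a good marking, and so do families of single points. By Lemma 3.4(3), good markings of finitely many families combine into a good marking of their sum.

We use well-founded induction on the age 𝒦 of L, and may assume 𝒦 ≠ {∅}. For almost all n, the colours in Lₙ are exactly those that occur in 𝒦; these are what we mean by "all colours". Call a family of subchains of L *small* if its age is a proper subclass of 𝒦. Small families have good markings by induction.

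We use the following principle and its mirror image.

**(T)** Let Xₙ ⊆ Lₙ. Suppose that no choice of points xₙ ∈ Xₙ makes the family of rays (−∞,xₙ) small. Then for each Y ∈ 𝒦 and almost all n, the chain Y embeds below every point of Xₙ.

Indeed, otherwise we could choose a counterexample xₙ for almost all n.

*Step 1: a sufficient condition.* Suppose L = H+T+H′ with H and H′ small. A *reserve* for M in Tₙ is a nonempty set of pairwise disjoint copies of M in Tₙ such that every x ∈ Tₙ satisfies one of the following:

1. there are reserve copies both below and above x;
2. there is a reserve copy above x, and the colour of x occurs in Hₙ;
3. there is a reserve copy below x, and the colour of x occurs in H′ₙ.

We claim that L has a good marking if every nonempty M ∈ 𝒦 has a reserve in almost all Tₙ.

Take good markings of H and H′, and mark in addition one point of each colour. Let M be in the marked age and carry all marks. By Lemma 3.4(3), M = M_H+M_T+M_{H′}, where M_H covers almost all Hₙ and M_{H′} covers almost all H′ₙ. Fix an n for which both hold and a reserve exists.

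Points of Hₙ and H′ₙ keep their roles from these covers. A point in a reserve copy takes its position in that copy as its role, so reserve copies are sections. A section for Hₙ extends to all of M by sending the rest of M into a reserve copy. The same holds for H′ₙ.

It remains to treat each x ∈ Tₙ outside the reserve copies. We give x a role b of its own colour and build a section that sends b to x.

- In case 1, choose any such b; one exists because M has all colours. Send the points before b into a reserve copy below x, and the points after b into one above x.
- In case 2, choose b in M_H. This is possible because M_H covers Hₙ. Send the points before b along a section for Hₙ, and the points after b into a reserve copy above x.
- Case 3 is symmetric.

So M covers Lₙ, which proves the claim.

*Step 2: 𝒦 is closed under +.* Let Iₙ be the initial segment of those x for which (−∞,x) lacks some colour. It omits the chain consisting of one point of each colour followed by one more point. That chain is in 𝒦, so I is small. We distinguish two alternatives.

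- **(a)** Some choice of xₙ ∉ Iₙ makes the rays (−∞,xₙ) small. Let H be these rays. They contain all colours.
- **(b)** There is no such choice. Let H = I. By (T), each member of 𝒦 embeds below every point outside Hₙ, for almost all n.

Define a final segment H′ symmetrically. Choose Y, Y′ ∈ 𝒦 that are omitted by almost all Hₙ and H′ₙ, respectively.

Let M ∈ 𝒦 be nonempty, and let c be a one-point chain in 𝒦. Almost all Lₙ contain Y+M+c+M+Y′. So Hₙ lies below H′ₙ, and the interval Tₙ between them has a point t with a copy of M on each side.

In alternative (a), put one copy of M below t into the reserve. In alternative (b), the chain Y+M embeds below every x ∈ Tₙ, so M embeds below x inside Tₙ. The mirror image of Lemma 3.3, applied to Tₙ∩(−∞,t), then gives disjoint copies below t such that every point of Tₙ is above one of them. Do the same on the other side of t.

A point x ≤ t has a reserve copy above it, and satisfies condition 2 in alternative (a) and condition 1 in alternative (b). Points above t are symmetric. So Step 1 applies.

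*Step 3: 𝒦 is not closed under +.* As 𝒦 is directed, there is Z ∈ 𝒦 with Z+Z ∉ 𝒦. Let L⁻ₙ be the initial segment of those x for which (−∞,x) omits Z, and let L⁺ₙ be the rest. For almost all n, the ray (x,∞) omits Z for every x ∈ L⁺ₙ.

It suffices to treat L⁻ and L⁺ separately. By symmetry and induction, we may assume that L = L⁻ and that its age is still 𝒦. Every family of rays (−∞,xₙ) is now small.

If some family (xₙ,∞) is small too, then L is the sum of two small families and a family of points, and we are done.

Otherwise, by (T), each member of 𝒦 embeds above every point of Lₙ, for almost all n. In particular Lₙ has no last point, so some ray Hₙ = (−∞,xₙ) contains all colours. Let Tₙ be the rest of Lₙ and let H′ₙ be empty. Lemma 3.3 gives a reserve in which every point satisfies condition 2. So Step 1 applies. ∎

### 3.3 Concluding the Proof of Theorem 3.1

For each input that has a countermodel over 𝒞, choose the chain of one such countermodel. There are only countably many inputs. So we may assume that 𝒞 = {Lₙ : n ∈ ℕ}, the case of an empty class being trivial.

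For each ultrafilter 𝒰, take a good marking of (Lₙ), and let 𝒟_𝒰 be the age of the marked family. Let S_𝒰 be the set of n for which the marks are defined and every countable subchain of the marked Lₙ is in 𝒟_𝒰. By Lemma 3.4(1), S_𝒰 ∈ 𝒰.

Finitely many of the sets S_𝒰 cover ℕ. Otherwise their complements would all belong to some ultrafilter 𝒰, contradicting S_𝒰 ∈ 𝒰. Let 𝒟₁,…,𝒟_k be the corresponding hereditary classes.

We claim that an input has a countermodel over 𝒞 iff, for some i, it has a countermodel that can be marked so that it lies in 𝒟ᵢ and carries all the marks of 𝒟ᵢ.

- From a countermodel on Lₙ, choose one of the finitely many sets S_𝒰 that contains n. Take a countable elementary substructure that contains F₀ and the corresponding marks.
- Conversely, a countermodel marked in this way covers some Lₙ, because the marking is good. Lemma 3.2 then applies.

For each i, this condition is the complement of an instance of QA_{𝒟ᵢ}. We only add fixed constraints that define the old colours from the new ones and state that each mark occurs. Theorem 3.1 therefore follows from Theorem 4.1. ∎

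## 4 Decidability Results for Hereditary Classes

**Theorem 4.1.** *For every hereditary class 𝒦, QA_𝒦 is in 2EXPTIME, and in coNP in data complexity.*

We first describe 𝒦 by finitely many nested sums. We then study one level of nesting on a regular code. Finally we assemble the levels and identify elements so that the resulting order lies in 𝒦.

### 4.1 Describing Hereditary Classes

We use seven *kinds*, which are classes of countable uncoloured orders. Each kind S has sample orders I_{S,r} for r ≥ 1. The last column of the table is explained in Section 4.2.

| Kind S | Members | I_{S,r} | S-obstructions |
|---|---|---|---|
| Fin | finite orders | r | ascents, descents |
| N | suborders of ω | ω | descents, squeezes |
| N\* | suborders of ω\* | ω\* | ascents, squeezes |
| W | well-orders | ω^r | descents |
| W\* | reversed well-orders | (ω^r)\* | ascents |
| Sc | orders omitting ℚ | ℤ^r, lexicographically | splittings |
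| All | all countable orders | ℚ | none |

Each kind is closed under replacing points by finite, possibly empty, orders.

A *term* is a colour c or an expression S(t₁,…,t_q), where S is a kind and the tⱼ are terms. A *plan* is a finite sum of terms. A term or plan p has a class [p] and *samples* p^(r), defined as follows.

- [c] consists of the empty chain and the point of colour c. The sample c^(r) is that point.
- [S(t₁,…,t_q)] consists of the sums, indexed by an order of kind S, of chains from [t₁]∪⋯∪[t_q]. Its sample is (t₁^(r)+⋯+t_q^(r))·I_{S,r}.
- For a plan, we concatenate.

A finite set 𝒫 of plans *describes* 𝒦 if every member of 𝒦 lies in some [p] with p ∈ 𝒫, and p^(r) ∈ 𝒦 for all p ∈ 𝒫 and all r.

Let S(𝒫) be the term whose arguments are all terms of all plans in 𝒫, in order. Its class contains every S-indexed sum of chains from the classes [p], p ∈ 𝒫. Its sample is (∑_{p∈𝒫} p^(r))·I_{S,r}.

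**Proposition 4.2.** *Every hereditary class 𝒦 is described by a finite set of plans.*

*Proof.* We use well-founded induction on 𝒦. Write 𝒦_Z for the members that omit Z. This is a proper hereditary subclass whenever Z ∈ 𝒦 is nonempty.

If A, B ∈ 𝒦 embed in no common member, then 𝒦 = 𝒦_A ∪ 𝒦_B and we are done. So let 𝒦 be directed. If no member has two points, then 𝒦 is {∅} or some [c]. Otherwise there are two cases.

*Case 1: 𝒦 is not closed under +.* Choose Z ∈ 𝒦 with at least two points and Z+Z ∉ 𝒦. Let M ∈ 𝒦. All points x of M, with at most one exception, have (−∞,x] or [x,∞) omitting Z.

The points of the first sort form an ω-sum of chains whose finite partial sums omit Z. By Theorem 2.1, all but finitely many summands embed in infinitely many others. Arguing symmetrically on the right, we obtain

M = X₁ + (Y₀+Y₁+⋯) + X₃ + (⋯+Y′₁+Y′₀) + X₅.

Here all the named chains are in 𝒦_Z. Each Yᵢ embeds in infinitely many Yⱼ, and likewise for the Y′ᵢ.

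Consider tuples (X₁,𝒳₂,X₃,𝒳₄,X₅), where the Xⱼ are in 𝒦_Z and the 𝒳ⱼ are nonempty finite subsets of 𝒦_Z. They are well-quasi-ordered componentwise, by embedding and domination. The *value* of a tuple is

X₁ + (∑𝒳₂)·ω + X₃ + (∑𝒳₄)·ω\* + X₅.

The value is monotone with respect to ↪. So the tuples with value in 𝒦 form a finite union of ideals.

Fix one of these ideals. Let 𝒟ⱼ ⊆ 𝒦_Z be the hereditary class of chains that occur in its j-th component. By directedness, the ideal contains every tuple formed from 𝒟₁,…,𝒟₅. By induction, some 𝒫ⱼ describes 𝒟ⱼ. Take all the plans

p₁ + N(𝒫₂) + p₃ + N\*(𝒫₄) + p₅, with pⱼ ∈ 𝒫ⱼ.

Their samples are values of tuples in the ideal, so they lie in 𝒦.

For M as above, the tuples (X₁,{Y₀,…,Yᵢ},X₃,{Y′₀,…,Y′ᵢ},X₅) increase with i, and their values embed in M. Hence they all lie in one ideal, and M belongs to the class of one of its plans.

*Case 2: 𝒦 is closed under +.* Let Θ be the set of τ ∈ {ω,ω\*,ℚ} such that 𝒦 is not closed under A ↦ A·τ. If Θ is nonempty, it contains ℚ. The countable orders that omit all members of Θ therefore form one of the kinds Fin, W, W\*, Sc, All. Call it S.

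By directedness, choose Z ∈ 𝒦 with at least two points and Z·τ ∉ 𝒦 for all τ ∈ Θ. Call a convex set *thin* if all its closed intervals [x,y] omit Z. A thin set omits Z+Z+Z.

By Zorn's lemma, any M ∈ 𝒦 has a partition into thin sets that cannot be coarsened. The convex hull of two distinct pieces is then not thin, so it contains Z. If the order of the pieces contained some τ ∈ Θ, it would contain τ with every point doubled, and M would contain Z·τ. Hence M is an S-indexed sum of members of 𝒦_{Z+Z+Z}.

This is a proper subclass of 𝒦, so some 𝒫 describes it. The samples of S(𝒫) arise from members of 𝒦 by + and by the operations ·τ with τ ∉ Θ. They therefore lie in 𝒦, and S(𝒫) describes 𝒦. ∎

### 4.2 Preorders on Regular Codes

Consider a code with n names whose bags each carry a preorder ⊑. A *step* is a pair x ⊑ y in a bag. It is *strict* if the converse fails there. A *path* is a sequence of consecutive steps. We extend ⊑ to the set U of all elements by reachability, and write ⊏ for its strict part.

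If w is a child of v, every path between U_w and an element occurring outside T_w meets B_v∩B_w.

The extension adds no pair inside a bag. To see this, take a finite subtree that carries the path and contains the bag, and remove its other leaves one at a time. A maximal run of steps in such a leaf has its endpoints in the neighbouring bag, where it can be replaced by one step.

It follows that a path from x to y has a strict step iff x ⊏ y. It also follows that comparable elements of U_v are joined by a path within T_v.

A *span* is a triple (v,a,b) with a,b ∈ B_v and a ⊏ b. It *narrows* to a span (w,a′,b′) if w is a child of v, both a′ and b′ are in B_v∩B_w, and a ⊑ a′ and b′ ⊑ b. The narrowing is *strict* if a ⊏ a′ or b′ ⊏ b. We define four obstructions.

- An *ascent* is an infinite path with infinitely many strict steps. A *descent* is its mirror image.
- A *squeeze* is an infinite sequence of narrowings of which infinitely many are strict. This is essentially the pattern that Demri and D'Souza (2007) exclude over the integers.
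- A *splitting* is a span from which Prover wins the following game. At (v,a,b), Prover either narrows, or *splits* by choosing c ∈ B_v with a ⊏ c ⊏ b. After a split, Refuter continues from (v,a,c) or (v,c,b). Prover wins if she splits infinitely often.

Call a map h *faithful* if x ⊑ y implies h(x) ≤ h(y), and x ⊏ y implies h(x) < h(y).

**Proposition 4.3.** *Let S be a kind.*

1. *A 2APT with O(n²) states recognizes the absence of S-obstructions.*
2. *If U has a faithful map to a disjoint union of orders of kind S, there is no S-obstruction.*
3. *If the code is regular and has no S-obstruction, U has a faithful map to some I_{S,r}.*

Each obstruction is defined by a Büchi condition for an automaton that remembers at most two names. Dualizing gives (1).

For (2), an obstruction is mapped into a single order. The cases of ascents, descents and squeezes are immediate. From a splitting we get an interval that can be cut in two, each half again, and so on. The cut points form a dense suborder.

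For (3) we need three lemmas. The *type* of a span (v,a,b) is the subtree T_v together with the names of a and b. A regular code has finitely many types.

We also use the following terminology. A finite ancestor-closed set of nodes is a *top part*, and the children of its nodes that lie outside it are its *frontier*.

**Lemma 4.4.** *If a regular code has no squeeze, then for all x and y the paths from x to y have a bounded number of strict steps.*

*Proof.* Let K be the number of types. A sequence with more than K strict narrowings repeats a type around a strict narrowing, and can be iterated into a squeeze. So for each span, the maximal number μ of strict narrowings in a sequence starting there is at most K.

We show that a path from a to b within T_v has at most n^(μ+1) strict steps, where μ belongs to (v,a,b). We use induction on the depth below v that the path needs.

Cut the path at its visits to B_v. Each piece is a single step, or runs within the subtree of one child. Fewer than n pieces contain a strict step.

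If there is only one such piece, it is a single step or corresponds to a narrowing, and induction applies. If there are several, each is a single step or corresponds to a strict narrowing. Each then has at most n^μ strict steps, which gives the bound.

For general x and y, let F be the set of elements of a top part in which they occur. Cut the path at its visits to F. At most |F| pieces contain a strict step. Each is a single step, or joins the ends of a span at the frontier within its subtree. ∎

Let ≪₀ be ⊏. Write x ≪_{j+1} y if there are arbitrarily long sequences x = z₀ ≪ⱼ z₁ ≪ⱼ ⋯ ≪ⱼ z_m = y. These relations decrease with j and are transitive. They are preserved by lowering x and raising y. Whether x ≪ⱼ y holds depends only on the interval [x,y].

**Lemma 4.5.** *If a regular code has no splitting, some ≪ᵣ is empty.*

*Proof.* The *rank* of (v,a,b) is the supremum of the j such that a ≪ⱼ b holds in the preorder U_v. It depends only on the type. Choose r ≥ 1 above all finite ranks, and call a span *wide* if its rank is at least r, hence infinite.

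*Claim. If x ≪ᵣ y in U_v, there is a wide span (w,a,b) with w in T_v, x ⊑ a and b ⊑ y.*

Let F be the set of elements of a top part of T_v in which x and y occur. Take a very long ≪_{r−1}-sequence from x to y. It has a long subsequence z₁,…,z_m whose members all have the same elements of F below them, and the same above them.

No f ∈ F lies in [z₁,z_m], since that would give z_m ⊑ f ⊑ z₁. Hence the whole interval lies in U_w for a single frontier node w, and the subsequence is a ≪_{r−1}-sequence in U_w.

The paths from x to z₁ and from z_m to y meet B_w, say in a and b. There are finitely many such triples (w,a,b), so one of them works for arbitrarily large m. This proves the claim.

We now show that from a wide span (v,a,b), Prover can reach a split into two wide spans. As the rank exceeds r, there is z with a ≪ᵣ z ≪ᵣ b in U_v. By the claim, T_v contains wide spans (w₁,a₁,b₁) and (w₂,a₂,b₂) with

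a ⊑ a₁ ⊏ b₁ ⊑ a₂ ⊏ b₂ ⊑ b.

If some c ∈ B_v satisfies b₁ ⊑ c ⊑ a₂, Prover splits at c, and both halves are wide.

Otherwise a path from b₁ to a₂ avoids B_v. Then w₁ and w₂ lie in T_w for the same child w of v. The paths from a to a₁ and from b₂ to b meet B_v∩B_w, say in a′ and b′. Prover narrows to (w,a′,b′) and repeats with the same two spans. This happens only finitely often, because w₁ is at finite depth.

So every wide span is a splitting, and there are none. By the claim applied at the root, ≪ᵣ is empty. ∎

**Lemma 4.6.** *A countable preorder in which ≪ᵣ is empty has a faithful map to ℤ^r.*

*Proof.* Pass to the quotient partial order. For j<r, let πⱼ: ℤ^r → ℤ^(r−j) delete the last j coordinates, and let eⱼ = (0,…,0,1) ∈ ℤ^(r−j).

For x ⊏ y, let j be maximal with x ≪ⱼ y. Let m be the maximal number of links in a ≪ⱼ-sequence from x to y. We call (j,m) the *gap* of the pair and require

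πⱼh(y) ≥ πⱼh(x) + m·eⱼ.

This implies the same inequality for every lexicographically smaller pair (j′,m′).

We define h one point at a time. When z is added, each earlier x ⊏ z confines h(z) to a nonempty final segment. Each earlier y ⊐ z confines it to a nonempty initial segment. It suffices to show that any two such segments meet.

Let (j,m) be the gap of x,z and (j′,m′) the gap of z,y.

- If j=j′, the gap of x,y is at least (j,m+m′). Any u with πⱼu = πⱼh(x)+m·eⱼ lies in both segments.
- If j>j′, the gap of x,y is at least (j,m). Take u with π_{j′}u = π_{j′}h(y) − m′·e_{j′}. Then πⱼu = πⱼh(y), so u lies in both segments.
- The case j<j′ is symmetric. ∎

*Proof of Proposition 4.3(3).* We treat each kind; the starred kinds are symmetric.

- **All.** Extend the quotient partial order to a linear order and embed it in ℚ.
- **Sc.** Apply Lemmas 4.5 and 4.6.
- **N.** Add a new least element ⊥ to every bag. A squeeze whose left end stays at ⊥ gives a descent, and any other squeeze has a tail in the original code. So Lemma 4.4 applies. Map x to the maximal number of strict steps on a path from ⊥ to x.
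- **Fin.** Add both ⊥ and a greatest element ⊤. A squeeze would give an ascent or a descent. Use the same map, which is now bounded by its value at ⊤.
- **W.** Represent an element by its topmost node and its name. The relation ⊏ is definable in monadic second-order logic over the regular tree, and so is word-automatic (Blumensath & Grädel, 2004). It is well-founded. Every automatic well-founded partial order has height below ω^ω (Khoussainov & Minnes, 2009, Theorem 1.1). So the height function maps faithfully into some ω^r. ∎

### 4.3 Deciding QA_𝒦 Using Automata

Fix a set 𝒫 of plans that describes 𝒦. We view a plan p as an ordered forest, with kinds at the inner nodes and colours at the leaves. A leaf that is also a root is *fixed*.

An *annotation* of a structure gives each element x a leaf ℓ(x), and gives each inner node s a preorder ⊑_s. We say that x *precedes* y if one of the following holds:

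- the root of ℓ(x) comes before the root of ℓ(y);
- some inner node s above both leaves has x ⊏_s y, while x and y are ⊑_t-equivalent for all proper ancestors t of s.

A *p-witness* is a code with annotated bags such that:

- **(W1)** its structure satisfies Φ, with < read as an ordinary relation, and its root bag contains F₀;
- **(W2)** in each bag, every x has exactly the colour of ℓ(x), and x<y implies that x precedes y;
- **(W3)** each fixed leaf is carried by at most one element, and that element occurs in the root bag;
- **(W4)** for each inner node s, of kind S, the preorder ⊑_s has no S-obstruction.

**Lemma 4.7.** *If there is a countermodel over 𝒦, then for some p ∈ 𝒫 there is a p-witness with polynomially many names.*

*Proof.* Let M be the countermodel, and choose p ∈ 𝒫 and a decomposition of its chain showing that it is in [p]. This gives each element a leaf.

An inner node s accounts for a collection of blocks, each of which is an indexed sum. Put x ⊑_s y if x=y, or if x and y are in the same block and the index of x is at most that of y. Then x<y implies that x precedes y.

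Let A consist of the elements of F₀ and those with fixed leaves. Label the binary tree with sets A∪Y, where Y ⊆ M and |Y| ≤ |Φ|, as follows. The root gets A. A right child repeats its parent's set. The left children along each maximal rightward path enumerate all such sets.

The bag at a node is the annotated substructure induced on its set. With |A|+2|Φ| names, we can arrange that adjacent bags share a name exactly when they share the element.

The structure of this code maps homomorphically to M, so the denials hold. The guard of a rule is matched within one bag. Its conclusion holds in M on a set of at most |Φ| elements that includes the match, and this set appears in a left child of the same rightward path. So the rules hold, as does the positive existential sentence.

Conditions (W2) and (W3) are clear, and (W4) follows from Proposition 4.3(2). ∎

For the converse, we map a witness into a sample. This map need not be injective, so we must identify elements without violating a denial. We use a finite homomorphic image for this purpose, as in the restricted dualities of Nešetřil and Ossona de Mendez (2008).

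**Lemma 4.8.** *If there is a regular p-witness with p ∈ 𝒫, then for some r′ there is a countermodel whose chain embeds in p^(r′), and so lies in 𝒦.*

*Proof.* Let U be the structure of the witness.

*Mapping into a sample.* By Proposition 4.3(3), for one large r there are faithful maps h_s from (U,⊑_s) to I_{S,r}, where S is the kind of s.

The points of p^(r) are the sequences (s₀,i₀,s₁,i₁,…,s_d), ordered lexicographically. Here s₀,…,s_d is a branch from a root to a leaf, and each iⱼ is in the sample order of sⱼ. Let h(x) be the sequence for the branch to ℓ(x), with iⱼ = h_{sⱼ}(x). By (W2), h preserves colours, and x<y implies h(x)<h(y).

*A finite image.* For each of the finitely many subtrees q, take a relation R_q whose arguments are the names in its root bag. Write a rule stating that R_q implies the base facts of that bag and the existence of R-tuples for the two child subtrees. Variables are shared exactly as names are. Add the existence of an R-tuple for the whole tree, and the denials of Φ.

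This GNF sentence holds in an expansion of U. By (A3) it has a finite model G. Following the rules down the tree defines a homomorphism g: U → G for the base relations.

*The quotient.* Identify elements of U that have the same name and the same values under g and h. Let V be the quotient, with the images of all facts.

The map g factors through V, so V satisfies the denials. The quotient map is injective on each bag. Hence F₀ is preserved, and every match of a rule's guard in V lifts to U. Positive existential formulas pass from U to V. So V satisfies Φ.

Order V by h, breaking ties arbitrarily. This only adds <-facts, so Φ still holds. Each fibre of h in V has at most k = n·|G| elements, where n is the number of names. By (W3), the fibre of a fixed leaf has at most one element.

*Making room.* For large r′ and each inner node s of kind S, choose an embedding ι_s of the lexicographic product

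I_{S,r} × children(s) × {1,…,k}

into I_{S,r′}. Send the u-th element of the fibre of (s₀,i₀,…,s_d) to the sequence in which each iⱼ is replaced by ι_{sⱼ}(iⱼ,s_{j+1},uⱼ). Here uⱼ=u for j=d−1, and uⱼ=1 otherwise. This embeds V in p^(r′). ∎

We can now prove the combined complexity bound of Theorem 4.1. Conditions (W2) and (W3) can be checked locally. By (A1) and Proposition 4.3(1), the p-witnesses with polynomially many names are recognized by a 2APT of doubly exponential size with exponentially many states and priorities.

By (A2) and Lemmas 4.7 and 4.8, a countermodel over 𝒦 exists iff this automaton is nonempty for some p ∈ 𝒫. This can be tested in 2EXPTIME.

### 4.4 Data Complexity

As in Bárány, ten Cate and Otto (2012) and Amarilli et al. (2018), we guess a core and finite information about the trees attached to it.

Fix Φ. A *tentacle* is a p-witness for the empty set of facts, with at most |p|+3|Φ| names. Its *profile* is its annotated root bag, together with the isomorphism types, over that bag, of its extensions by at most |Φ| elements of the tentacle. There are finitely many profiles. The list of those that occur is a constant, which we build into the algorithm.

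The nondeterministic algorithm makes the following guesses:

- a plan p ∈ 𝒫;
- an annotated structure A that contains F₀ and at most |p| further elements, satisfies (W2), and uses each fixed leaf at most once;
- for each Y ⊆ A with |Y| ≤ |Φ|, an occurring profile whose root bag is the substructure on Y∪A₀. Here A₀ is the set of elements with fixed leaves.

It accepts if gluing tentacles with these profiles onto A yields a structure that satisfies the denials. A match of a denial uses at most |Φ| elements. So this condition depends only on the profiles, and can be tested in polynomial time on fixed finite parts of the tentacles.

Suppose the algorithm accepts. Attach the tentacles below a finite tree of copies of A, padding with empty bags. Every match of a guard lies in a tentacle, so the resulting code satisfies (W1) to (W3).

A squeeze or a winning play of Prover moves down forever, so it eventually stays in one tentacle. An ascent or descent visits each element only finitely often. It therefore has a tail that avoids A, and that tail lies in one tentacle. Hence (W4) holds too. By (A2) there is a regular witness, and Lemma 4.8 gives a countermodel.

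Conversely, let M be a countermodel, with its annotation and the set A from Lemma 4.7. For each Y, the construction of that lemma with Y∪A₀ in place of A gives a tentacle. Gluing these onto A gives a structure that maps homomorphically to M. So the algorithm accepts with their profiles.

Thus the complement of QA_𝒦 is in NP in data complexity. This completes the proofs of Theorems 4.1 and 3.1. ∎

## 5 Hardness and Separation Results

**Proposition 5.1.** *Suppose that for every finite m, the class 𝒞 has a chain with at least m points. Then QA_𝒞 is 2EXPTIME-complete, and coNP-complete in data complexity.*

*Proof.* Consider inputs that mention neither < nor the colours. If such an input has any countermodel, it has a finite one M by (A3); fresh disjoint unary relations keep the elements of F₀ distinct.

Take L ∈ 𝒞 with a surjection f onto M. Copy the facts of M along all right inverses of f. As in Lemma 3.2, this gives a countermodel on L.

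So on these inputs QA_𝒞 is ordinary query answering for GNF, for which both lower bounds are known (Bárány et al., 2012). ∎

Call a chain *regular* if it is built from single points by + and the operations ·ω, ·ω\* and ·ℚ. Up to mutual embeddability, these are the regular words studied by Heilbrunner (1980).

**Theorem 5.2.** *Two hereditary classes define the same query answering problem iff they contain the same regular chains.*

*Proof.* Every nonempty sample is regular. By Lemmas 4.7 and 4.8 and (A2), an input with a countermodel over 𝒦 has one whose chain embeds in a regular member of 𝒦. This gives one direction.

For the other, we fix an expression t for a regular chain and construct an input that has a countermodel over 𝒦 iff t ∈ 𝒦.

Write each subexpression u as λ(u)+c(u)+ρ(u), where c(u) is a point and λ(u), ρ(u) are words of subexpressions. For a single point, both words are empty. Otherwise c(u)=c(s), and the words are as follows.

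| u | λ(u) | ρ(u) |
|---|---|---|
| s+s′ | λ(s) | ρ(s) s′ |
| s·ω | λ(s) | ρ(s) u |
| s·ω\* | u λ(s) | ρ(s) |
| s·ℚ | u λ(s) | ρ(s) u |

Start with t, and in each round expand all pending subexpressions in this way. By induction on t, the points produced form a chain isomorphic to t. Each nonempty word that is pending between consecutive points, or at an end, has the form λ(u), ρ(u) or ρ(u)λ(u′). So only finitely many words occur.

For each such word w = u₁⋯uⱼ, take a base relation In_w and the rule

In_w(x,y) → ∃z₁…zⱼ ( x<z₁<⋯<zⱼ<y ∧ ⋀ᵢ P_{c(uᵢ)}(zᵢ) ∧ In_{λ(u₁)}(x,z₁) ∧ ⋀_{i<j} In_{ρ(uᵢ)λ(uᵢ₊₁)}(zᵢ,zᵢ₊₁) ∧ In_{ρ(uⱼ)}(zⱼ,y) ).

Atoms for empty words are dropped. Add unary versions of these relations and rules for the two ends, where x or y is absent. The rules are base-covered, since < occurs only in their conclusions.

Let F₀ describe the first round of expansion, and let Q be ∃x E(x) for a fresh relation E. Every countermodel contains a copy of t, and t itself carries a countermodel. ∎

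**Corollary 5.3.** *Take one colour, and let values be drawn from an ordinal α without having to exhaust it. The ordinals α ≤ ω^ω give pairwise different problems. Every α ≥ ω^ω gives the same problem as the class of all well-orders.*

*Proof.* The regular well-orders are the nonzero ordinals below ω^ω. ∎

## 6 Undecidability Results

Base-coveredness cannot be dropped from Theorem 3.1, even for the class of all linear orders (Amarilli et al., 2018, Theorem 6.3).

The dependence of the algorithm on 𝒞 cannot be made effective either. By the construction in Theorem 5.2 with t = ω\*, one fixed instance of QA_{\{L\}} tests whether L is a well-order. This is undecidable given a program for L.

Finally, the theorem does not extend to arbitrary joint restrictions on two orders.

**Proposition 6.1.** *There is a class of finite structures with two linear orders over which query answering is undecidable, even with no constraints and a fixed atomic query.*

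*Proof.* There is a computable sequence π₀, π₁, … of finite structures with two linear orders, none of which embeds in another (Spielman & Bóna, 2000). Take the class {πₙ : n ∈ X} for an undecidable set X. With E a fresh relation, the facts of πₙ entail ∃x E(x) over this class iff n ∉ X. ∎

## 7 Conclusion

With one distinguished order, base-covered query answering has the same worst-case upper bounds whichever class of linear orders is prescribed. The class does change the entailments, but only through a finite amount of information: finitely many plans, each with finitely many marked points.

We have not treated several orders that are each restricted independently to an arbitrary class. Proposition 6.1 does not apply to that problem. Our proof does not extend to it either, because the identifications made for one order in Lemma 4.8 can create cycles in another. We have also not treated inputs that name specific values, such as integers written in binary.
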